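# DECENTRALIZED ROUTING IN MARKOVIAN LOSS NETWORKS: SHADOW PRICES AND FOURTH-ROOT BOUNDS ON THE VALUE OF CENTRAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much revenue must a circuit-switched network give up if its calls are routed on nearby information rather than by a central controller? We study the exact stochastic model, with Poisson arrivals, exponential holding periods and bounded revenue rates. Suppose that at most $\Lambda$ erlangs have access to any link, that the routes open to a call have bounded total length, and that the number of distinct mean holding periods is bounded. We construct a scheme, based on additive shadow prices, whose return is within $O(\Lambda^{1/4}\log\Lambda)$ per link of that of the best centralized dynamic scheme. Its range of communication is polynomial in $\Lambda$. Neither the range nor the bound depends on the size, topology or capacities of the network. The exponent $1/4$ cannot in general be improved: for every range there are networks, with three distinct mean holding periods, in which each scheme of that range loses order $\Lambda^{1/4}$ per link.

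LOSS NETWORK; DYNAMIC ROUTING; SHADOW PRICES; DECENTRALIZATION

## 1. Introduction

Take a network with links $k=1,\dots,K$, where link $k$ has $C_k\ge1$ circuits, and with a finite set of sources. Source $d$ generates calls as a Poisson process of rate $\nu_d$, and their holding periods are exponential with mean $1/\mu_d$. All arrival streams and holding periods are independent. Write $\rho_d=\nu_d/\mu_d$, and choose the unit of time so that $\max_d\mu_d=1$.

A call from $d$ is either rejected or connected on a route from a non-empty set $\mathcal R_d$. A route $r$ is a non-empty set of links. A call connected on $r$ occupies one circuit on each of them, cannot be moved or interrupted, and earns $w_r\in[0,1]$ per unit time. Write $k\sim d$ if link $k$ lies on some route in $\mathcal R_d$. The network belongs to the class $\mathcal N(\Lambda,L,J)$ if

$$\sum_{d\sim k}\rho_d\le\Lambda\quad\text{for all }k,\qquad \sum_{r\in\mathcal R_d}|r|\le L\quad\text{for all }d,\tag{1.1}$$

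and the $\mu_d$ take at most $J$ distinct values. There is no restriction on $K$, on the capacities, or on the number of routes through a link.

A *scheme* is a non-anticipating rule for rejecting and routing calls. Its *return* is the lower limit of its expected revenue per unit time, starting from the empty network. Let $W^*$ be the greatest possible return. By the theory of finite Markov decision processes [16], $W^*$ is attained by a rule that looks at the current state of the entire network, and the expected revenue over $[0,T]$ is at most $W^*T+O(1)$, uniformly over schemes.

Kelly [10] asked how far the control of such a network can be decentralized. Working with the Erlang fixed-point approximation, he found link shadow prices that satisfy local equations, and built an adaptive scheme on them. He also observed that outside light traffic the influence of one route on another might extend over arbitrary distances, and that the exact model can show long-range order. This leaves open how near any decentralized scheme can come to $W^*$.

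To make the question precise, call two sources neighbours if some link lies on a route of each, and measure distance in the resulting graph. Each source keeps a record of its arrivals, completions and decisions, together with any notes it chooses to write. In a scheme of *range* $R$ a source acts when one of its calls arrives, and also at the ticks $0,1/R,2/R,\dots$ of a common clock. On acting it reads the records, as they stood just before, of the sources within distance $R$. It may then draw random numbers, write a note, and deal with the arriving call. Notes can be copied, so information can travel any distance, given time. Computation and prior knowledge of the network are unlimited. Let $W_R$ be the supremum of the returns of schemes of range $R$.

Our first result, proved in Section 4, is that every network in $\mathcal N(\Lambda,L,J)$, $\Lambda\ge2$, satisfies

$$W^*-W_R\le\kappa K\Lambda^{1/4}\log\Lambda\qquad\text{for }R=\lceil4L\Lambda^4\rceil,\tag{1.2}$$

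where $\kappa$ depends only on $L$ and $J$. No condition of light traffic, diverse routing or non-degeneracy is needed.

Our second result, proved in Section 5, is a converse. For all large $C$ and every $R$ there is a network in $\mathcal N(6C,324,3)$, with all capacities between $2C$ and $4C$, in which

$$W^*-W_R\ge\kappa'KC^{1/4},\tag{1.3}$$

where $\kappa'>0$ is an absolute constant. Hence for fixed $L\ge324$ and $J\ge3$ the worst-case value of central control, per link, is

$$\lim_{R\to\infty}\ \sup_{\mathcal N(\Lambda,L,J)}\frac{W^*-W_R}{K}=\Lambda^{1/4+o(1)}\qquad\text{as }\Lambda\to\infty.\tag{1.4}$$

In Section 2 we allow calls to be divided between routes. The problem is then concave, and a local iteration on shadow prices solves it approximately in a number of steps independent of $K$. Section 3 explains the exponent informally. Section 4 converts the fractional rule into a scheme for whole calls, and Section 5 constructs the networks for (1.3).

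There is a large literature on near-optimal control of loss networks. Hunt [8] studied the accuracy of Kelly's prices, and Key [11] the relation between optimal control and trunk reservation. Static rules are optimal to first order when capacities are large [14], but can lose order $\Lambda^{1/2}$ even on one link [3]. Xie, Gurvich and Küçükyavuz [18] obtain logarithmic loss in overloaded networks under a non-degeneracy condition, and Balseiro, Ma and Zhang [3] obtain loss $o(\Lambda^{1/2})$ under conditions on the reward function. These results compare a scheme with a deterministic upper bound on $W^*$. In degenerate cases that bound itself exceeds $W^*$ by order $\Lambda^{1/2}$ [3], so it cannot yield (1.2). For general networked decision problems, local rules have been shown to be nearly optimal under hypotheses that force correlations to decay ([6], [19]). We make no such hypothesis.

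Several of our tools come from elsewhere. Adapted price processes for divisible demand appear in Akan and Ata [1]. Gradient ascent over adapted policies is used by Cetin, Chen and Goldberg [5], and in the concurrent work of Zhang and Jaillet discussed there. The local solution of deterministic packing problems is studied in [12]. The feedback in Section 4 develops the self-balancing walk of Alweiss, Liu and Sawhney [2]; the additional difficulty here is that departures create errors at moments when there is no decision to be made. Lemma 5.4 is an overlap-gap argument of the kind introduced by Gamarnik and Sudan [7].

## 2. Shadow prices for divisible calls

Throughout the paper every call is given a holding period, even if it is rejected. The source can simulate this, and it does not alter $W^*$. Call $i$ has source $d(i)$, arrives at $t_i$ and ends at $t_i'$. It is *in progress* when $I_i(t)=I[t_i\le t<t_i']$ equals 1. We call the collection of all these data the *input*.

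Let $A_d$ be the link–route incidence matrix of source $d$, which has at most $L$ non-zero entries. Let $f_d(u)=\mu_de^{-\mu_du}$, $u\ge0$. Write $*$ for convolution in time, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

We use the following inequality ([15], Theorem 4.1). Let $\mathcal M$ be the final value of a martingale in a Euclidean space of any dimension, started at zero, with jumps bounded by $a$ and total predictable quadratic variation $Q$. Then, with an absolute constant,

$$\|\mathcal M\|_p\le\text{const}\cdot\big(p^{1/2}\|Q^{1/2}\|_p+pa\big),\qquad p\ge2.\tag{2.1}$$

It passes from discrete time to compensated point-process integrals by refining a partition.

**Lemma 2.1.** *For vector-valued predictable processes $\phi_d$ with bounded second moments, put*

$$\Xi(t)=\sum_i\phi_{d(i)}(t_i)I_i(t)-\sum_d\rho_d(f_d*\phi_d)(t).$$

*Then $E\,\Xi(t)=0$ and $E|\Xi(t)|^2=\sum_d\rho_d(f_d*E|\phi_d|^2)(t)$. If $|\phi_d|\le1$, and $\phi_d=0$ unless $d\sim k$, then $\|\Xi(t)\|_p=O((p\Lambda)^{1/2})$ for $2\le p\le\Lambda$.*

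*Proof.* Enlarge the filtration so that each holding period is revealed on arrival. The calls from $d$ that will be in progress at $t$ arrive at times $u\le t$ with intensity $\rho_df_d(t-u)$, and $\Xi(t)$ is the compensated integral of $\phi$ against these Poisson processes. This gives the mean and variance. In the last case $Q\le\Lambda$, and (2.1) applies. ∎

In this section the input is stationary on the whole time axis. A *splitting rule* $x=(x_d)$ gives each source a random vector $x_d=(x_{dr},r\in\mathcal R_d)$ with $x_{dr}\ge0$ and $\sum_rx_{dr}\le1$. This vector must be measurable with respect to the history $\mathcal F$ of arrivals and completions strictly before time 0. Let $x_d(t)$ be the same function of the history as seen from time $t$. This is a predictable process.

If each call is divided in these proportions, the vector of link occupancies and the return are

$$y(t)=\sum_iA_{d(i)}x_{d(i)}(t_i)I_i(t),\qquad W(x)=\sum_d\rho_dE[w\cdot x_d].$$

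Let $W^+$ be the supremum of $W(x)$ over rules with $y_k\le C_k$ almost surely for all $k$. Then $W^+\ge W^*$. Indeed, an optimal Markov scheme, run from the last time at which no call was in progress, defines such a rule.

Fix a safety margin $B>0$. Call a rule *admissible* if it uses no route through a link with $C_k\le B$. Define

$$\omega_k(t)=\big(y_k(t)-(C_k-B)^+\big)^+,\qquad F(x)=W(x)-\Lambda^2\sum_kE\,\omega_k(0)^2.$$

The function $F$ is concave on the Hilbert space of $\mathcal F$-measurable families with norm $\|x\|^2=\sum_d\rho_dE|x_d|^2$. The admissible rules form a closed convex subset.

Define the shadow price of link $k$ to source $d$ by

$$c_{kd}=2\Lambda^2\mu_d\,E_d\Big[\int_0^{t_0'}\omega_k(u)\,du\ \Big|\ \mathcal F\Big].\tag{2.2}$$

Here $E_d$ refers to the input with one extra call from $d$, which arrives at time 0 and ends after an independent holding period $t_0'$.

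**Lemma 2.2.** *The gradient of $F$ has components*

$$s_{dr}=w_r-\sum_{k\in r}c_{kd},\tag{2.3}$$

*and is Lipschitz with constant $\beta=8L\Lambda^3$.*

*Proof.* Let $y^h$ be the occupancy corresponding to an arbitrary element $h$ of the Hilbert space. Lemma 2.1 and the Cauchy–Schwarz inequality give

$$E\,y_k^h(0)^2\le2(1+\Lambda)\sum_d\rho_dE(A_dh_d)_k^2 .$$

Hence $E|y^h(0)|^2\le4L\Lambda\|h\|^2$. The derivative of $u\mapsto\Lambda^2(u^+)^2$ has Lipschitz constant $2\Lambda^2$, and the second assertion follows.

By the Mecke formula ([13], Theorem 4.1) and stationarity,

$$2\Lambda^2E[\omega_k(0)y_k^h(0)]=2\Lambda^2\sum_d\nu_dE_d\Big[(A_dh_d)_k\int_0^{t_0'}\omega_k(u)\,du\Big]=\sum_d\rho_dE[(A_dh_d)_k\,c_{kd}].$$

Summing over $k$ gives (2.3). ∎

Expression (2.3) has the form of the surplus value in [10], but the prices now depend on the history and no approximation is involved. Starting from $x^{(0)}=0$, define

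$$x^{(m+1)}=\Pi\big(x^{(m)}+\beta^{-1}s(x^{(m)})\big),\tag{2.4}$$

where $\Pi$ is the projection onto the admissible rules. This projection acts separately on each source and each history. The damping factor $\beta^{-1}$ does not involve $K$.

**Theorem 2.3.** *For a network in $\mathcal N(\Lambda,L,J)$ with $\Lambda\ge2$, let $R=\lceil4L\Lambda^4\rceil$ and $x=x^{(R)}$. Then $x_d$ depends only on the calls of sources within distance $R$ of $d$, and*

$$W(x)\ge W^+-(B+1)K,\qquad \sum_kE\,\omega_k(t)^2\le K/\Lambda.\tag{2.5}$$

*Proof.* Suppose each $x_d^{(m)}$ depends only on sources within distance $m$ of $d$. For $k\sim d$ the process $\omega_k$ then depends only on sources within distance $m+1$ of $d$. Since sources are independent, the same holds for $c_{kd}$, and hence for $x_d^{(m+1)}$. This proves the first assertion.

We use the standard estimate for projected gradient steps (cf. [4]). For any admissible $x'$, concavity, Lemma 2.2 and the defining property of a projection give

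$$\begin{aligned}F(x')-F(x^{(m+1)})&\le\big(s(x^{(m)}),\,x'-x^{(m+1)}\big)+\tfrac12\beta\|x^{(m+1)}-x^{(m)}\|^2\\&\le\tfrac12\beta\big(\|x'-x^{(m)}\|^2-\|x'-x^{(m+1)}\|^2\big).\end{aligned}$$

Taking $x'=x^{(m)}$ shows that $F(x^{(m)})$ is non-decreasing. Summing over $m$, and using $\|x'\|^2\le\sum_d\rho_d\le K\Lambda$, we obtain $F(x)\ge F(x')-K$.

Let $x^*$ be any rule that respects the capacities, and put $x'_{dr}=x^*_{dr}\min_{k\in r}(1-B/C_k)^+$. This rule is admissible and has $\omega_k=0$. Also

$$W(x^*)-W(x')\le\sum_k(B/C_k)Ey_k^*\le BK.$$

Since $W(x)\ge F(x)$, the first inequality in (2.5) follows. The second follows from $F(x)\ge F(0)=0$ and $W(x)\le K\Lambda$. ∎

## 3. Discussion

This section is informal, and nothing later depends on it.

Suppose each whole call is routed independently, with probabilities $x_d(t)$. The occupancy of a link will differ from $y_k$ by about $\Lambda^{1/2}$, as much as a static rule loses. The errors must therefore be corrected as they arise. They arise at departures as well as at arrivals, at a variance rate of order $\Lambda$. If a fraction $\eta$ of arriving calls can be steered, there is a restoring drift of order $\eta\Lambda$, and the error is held at order $1/\eta$.

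The rule $x$ may leave no room for steering. For example, it may have closed the very route on which a correction is needed. We make room by mixing it, with weight $\eta$, with an average of its own past. The averaged rule misjudges occupancies by order $\Lambda^{1/2}$, so the total error is about

$$\eta^{-1}+\eta\Lambda^{1/2}.$$

This is least, and of order $\Lambda^{1/4}$, when $\eta=\Lambda^{-1/4}$.

For the converse, consider cheap calls used to fill the troughs in a valuable Poisson stream. There are about $\Lambda^{1/2}$ of them. When the valuable stream rises they must be left to drain away, and their number then fluctuates uncontrollably by about $\Lambda^{1/4}$. Since the square root is concave, it is cheaper to have them all on one route than spread over two. Each such source thus faces a discrete choice worth about $\Lambda^{1/4}$. These choices can be tied together by equations which a central controller can solve and a local scheme cannot.

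## 4. A decentralized routing scheme

Put

$$p=\log\Lambda,\quad\theta=\Lambda^{-1/2},\quad b=\kappa_1\Lambda^{1/4}p^{1/2},\quad\eta=6JL\theta b,\quad B=\kappa_2\Lambda^{1/4}p .$$

The constants $\kappa_1$ and $\kappa_2$ are chosen below. They, and the constants implied by $O(\cdot)$, depend only on $L$ and $J$, and $\kappa_2$ is chosen after all the others. Assume $\Lambda$ is so large that $p\ge2$ and $\eta<1$.

Let $x$ be the rule of Theorem 2.3. Each source simulates a history of calls before time 0, which is used only to evaluate $x_d(t)$ for $t>0$. From now on sums run over calls with $t_i>0$. Treat rejection as an extra, empty route with zero revenue, so that $x_d(t)$ is a probability vector, and let $x_d(t)$ be rejection for $t\le0$. These conventions can only reduce $y$, so the second bound in (2.5) holds for all $t$.

We first smooth the rule. Let $\bar f$ be the average of the distinct densities $f_d$, and put

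$$g=(1-\eta)\sum_{n\ge1}\eta^{n-1}\bar f^{*n},\qquad z_d=(1-\eta)x_d+\eta\,g*x_d .$$

Then $g$ is a probability density, the same for every source, and $z_d=(1-\eta)x_d+\eta\,\bar f*z_d$. Hence, componentwise,

$$f_d*z_d\le(J/\eta)\,z_d .\tag{4.1}$$

For a probability vector $z$ let $S(z)=\operatorname{diag}(z)-zz^T$. Define

$$V_d(t)=A_dS(z_d(t))A_d^T,\qquad V_i=V_{d(i)}(t_i),\qquad G_d=S(z_d)+2f_d*S(z_d).$$

Thus $V_d(t)$ is the covariance matrix of the link indicators of a route drawn from $z_d(t)$. Its entries are at most $1/4$ in modulus, and vanish outside the rows and columns $k\sim d$.

Sources with the same $\mu_d$ form a class, and each class is handled separately. Until the end of Lemma 4.3, fix a class, let sums run over its sources and calls, and measure time in its mean holding periods. Then $f_d(u)=f(u)=e^{-u}$, source $d$ has arrival rate $\rho_d$, and the ticks are a time $\tau\le1/\Lambda$ apart. Call $(s\tau,(s+1)\tau]$ slot $s$.

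Associate with call $i$ the signed measure $\sigma_i=\delta_{t_i}-\delta_{t_i'}+I_i(u)\,du$. It satisfies

$$\int_0^te^{u-t}\sigma_i(du)=I_i(t),\qquad\int_0^te^{u-t}|\sigma_i|(du)\le3.\tag{4.2}$$

Say that link $k$ is *crowded* in a slot if $\sum_{i:d(i)\sim k}|\sigma_i|$ gives that slot mass greater than $1/(\theta L)$. Let $\sigma_i^\circ$ be $\sigma_i$ with those slots deleted in which some link $k\sim d(i)$ is crowded. Put

$$a_{is}=\int_{\text{slot }s}e^{u-(s+1)\tau}\sigma_i^\circ(du),\qquad\Gamma_s=\sum_iV_i\int_{\text{slot }s}e^{u-s\tau}|\sigma_i^\circ|(du).$$

The scheme maintains a vector $U_s$, with one component for each link and $U_0=0$. For $u$ in slot $s$ write $U(u)=U_s$, and let $\bar U(u)$ be $U(u)$ with each component truncated to $[-b,b]$. A call $i$ from source $d$ draws a route, represented by a unit vector $X_i$, from the distribution

$$q_i=z_d(t_i)-\theta\,G_d(t_i)A_d^T\bar U(t_i).\tag{4.3}$$

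It is connected on that route if there is room, and is otherwise lost. In either case the source notes $V_i$ and $\xi_i=A_d(X_i-q_i)$. At the end of each slot,

$$U_{s+1}=e^{-\tau}(I-\theta\Gamma_s)U_s+\sum_ia_{is}\xi_i .\tag{4.4}$$

Source $d$ can update the components $k\sim d$ from records within distance 2, and can evaluate $z_d$ and $G_d$ from records within distance $R$. The scheme therefore has range $R$.

**Lemma 4.1.** *The vector $q_i$ is a probability vector with $q_i\le2z_{d(i)}(t_i)$. Given the input and the earlier draws, $\xi_i$ has mean zero and covariance at most $2V_i$.*

*Proof.* We have $(S(z)v)_r=z_r(v_r-z\cdot v)$. The components of $G_dv$ therefore sum to zero, and by (4.1)

$$|(G_dv)_r|\le2(1+2J/\eta)\,z_{dr}\max_{r'}|v_{r'}|.$$

The components of $A_d^T\bar U$ are at most $Lb$ in modulus, so $|q_{ir}-z_{dr}|\le6JL\theta b\,z_{dr}/\eta=z_{dr}$. Finally, $q\le2z$ gives $v^TS(q)v\le\sum_rq_r(v_r-z\cdot v)^2\le2v^TS(z)v$. ∎

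**Lemma 4.2.** *Given the input, $U_n$ has mean zero. For any vector $v$ determined by the input,*

$$E\big[\,|v\cdot U_n|^p\mid\text{input}\big]^{1/p}\le\kappa_0\Lambda^{1/4}p^{1/2}|v|,$$

*where $\kappa_0$ depends only on $L$.*

*Proof.* Condition on the input, which fixes $V_i$, $a_{is}$ and $\Gamma_s$. If link $k$ is crowded in slot $s$ then row $k$ of $\Gamma_s$ vanishes. Otherwise its absolute sum is at most $e^\tau/(4\theta)$. The non-negative definite matrix $\theta\Gamma_s$ therefore has its eigenvalues in $[0,1]$.

Take $|v|=1$, and define $v_n=v$ and $v_s=(I-\theta\Gamma_s)v_{s+1}$. Then $|v_{s+1}|^2-|v_s|^2\ge\theta\,v_{s+1}^T\Gamma_sv_{s+1}$. Hence $|v_s|\le1$ and

$$\sum_{s<n}v_{s+1}^T\Gamma_sv_{s+1}\le1/\theta .\tag{4.5}$$

From (4.4),

$$v\cdot U_n=\sum_i\psi_i\cdot\xi_i,\qquad\psi_i=\sum_{s<n}e^{-(n-1-s)\tau}a_{is}v_{s+1}.$$

By (4.2) the coefficients in $\psi_i$ have absolute sum at most 3. Thus $|\psi_i|\le3$, and by the Cauchy–Schwarz inequality and (4.5),

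$$\sum_i\psi_i^TV_i\psi_i\le3\sum_{s<n}\sum_i|a_{is}|\,v_{s+1}^TV_iv_{s+1}\le3/\theta .$$

Taken in order of arrival, the terms $\psi_i\cdot\xi_i$ are martingale differences. They are bounded by $3L^{1/2}$ and have $Q\le6/\theta$, by Lemma 4.1. Now apply (2.1). ∎

Choose $\kappa_1=e^5\kappa_0$. Since $(|u|-b)^+\le b^{1-p}|u|^p$, Lemma 4.2 gives

$$E\big[\,|U_k(u)-\bar U_k(u)|\mid\text{input}\big]\le b\Lambda^{-5}.\tag{4.6}$$

Call a random variable *small* if it is the sum of a term with $L^p$ norm $O(\Lambda^{1/4}p)$ and a term with $L^1$ norm $O(1/\Lambda)$. By Markov's inequality, a small variable exceeds a suitable multiple of $\Lambda^{1/4}p$ with probability $O(1/\Lambda)$. We shall use repeatedly that

$$\theta b\,(p\Lambda)^{1/2}=O(\Lambda^{1/4}p).\tag{4.7}$$

**Lemma 4.3.** *At any tick $t=n\tau$, every component of*

$$Z=\sum_iA_{d(i)}\big(X_i-z_{d(i)}(t_i)\big)I_i(t)$$

*is small.*

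*Proof.* Fix $k$, and write $\approx$ when the $k$th components of two vectors differ by a small variable. By (4.3),

$$Z=\sum_i\xi_iI_i(t)-\theta\sum_iA_{d(i)}G_{d(i)}(t_i)A_{d(i)}^T\bar U(t_i)I_i(t).\tag{4.8}$$

Summing the recursion (4.4) gives

$$U_n=\sum_i\xi_i\int_0^te^{u-t}\sigma_i^\circ(du)-\theta\sum_i\int_0^te^{u-t}V_iU(u)\,|\sigma_i^\circ|(du).$$

The measure $\sum_{i:d(i)\sim k}|\sigma_i|$ has mean at most $3\Lambda\,du$. By (4.6) we may therefore replace $U(u)$ by $\bar U(u)$ with an $L^1$ error $O(1/\Lambda)$.

The mass which such a measure gives to a slot is a Poisson sum of terms at most 3, with mean at most 3. Its exponential thus has bounded mean. By the Mecke formula, a given slot is deleted for a given call with probability $O(\exp(-\Lambda^{1/2}/L))$. So we may also replace $\sigma_i^\circ$ by $\sigma_i$, again with an $L^1$ error $O(1/\Lambda)$. Since $U_n\approx0$ by Lemma 4.2, we obtain from (4.2)

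$$\sum_i\xi_iI_i(t)\approx\theta\sum_i\int_0^te^{u-t}V_i\bar U(u)\,|\sigma_i|(du).\tag{4.9}$$

Put $\Sigma^0(u)=\sum_d\rho_dV_d(u)$ and $\Sigma(u)=\sum_iV_iI_i(u)$. In the filtration generated by arrivals, completions and draws, $\bar U$ is predictable and $\sum_iV_i|\sigma_i|$ has compensator $(\Sigma^0+2\Sigma)\,du$. The $k$th component of the compensated integral in (4.9) has jumps at most $L\theta b$, and

$$Q\le(L\theta b)^2\int_0^te^{2(u-t)}\Big(\Lambda+\sum_{i:d(i)\sim k}I_i(u)\Big)du .$$

The last sum is Poisson with mean at most $\Lambda$, and so has $L^p$ norm $O(\Lambda)$. By (2.1) and (4.7),

$$\sum_i\xi_iI_i(t)\approx\theta\,\big(f*[(\Sigma^0+2\Sigma)\bar U]\big)(t).$$

By Lemma 2.1 and (4.7), the term subtracted in (4.8) is $\approx\theta\,(f*[(\Sigma^0+2f*\Sigma^0)\bar U])(t)$. Hence

$$Z\approx2\theta\,\big(f*[(\Sigma-f*\Sigma^0)\bar U]\big)(t).$$

Let $v(u)$ be row $k$ of $\Sigma(u)-(f*\Sigma^0)(u)$. It is determined by the input, and the absolute sum of its entries has mean $O(\Lambda)$. By (4.6) we may change $\bar U$ back to $U$. Lemma 2.1, applied to row $k$ of $V_d$, gives $\|v(u)\|_p=O((p\Lambda)^{1/2})$. Lemma 4.2 then gives $\|v(u)\cdot U(u)\|_p=O(b(p\Lambda)^{1/2})$. Minkowski's inequality and (4.7) complete the proof. ∎

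**Theorem 4.4.** *For each $L$ and $J$ there is a constant $\kappa$ such that every network in $\mathcal N(\Lambda,L,J)$, $\Lambda\ge2$, has a scheme of range $\lceil4L\Lambda^4\rceil$ with return at least*

$$W^+-\kappa K\Lambda^{1/4}\log\Lambda\ \ge\ W^*-\kappa K\Lambda^{1/4}\log\Lambda .$$

*Proof.* Since $W^+\le K\Lambda$, we may assume that $\Lambda$ is large. Return to the original unit of time, and let sums run over all classes. The vector $Y(t)=\sum_iA_{d(i)}X_iI_i(t)$ bounds the true occupancies from above. By Lemma 4.3, at a tick it differs by small terms from $(1-\eta)y+\eta\hat y$, where

$$\hat y(t)=\sum_iA_{d(i)}(g*x_{d(i)})(t_i)I_i(t).$$

Let $\bar y=\sum_d\rho_d\,f_d*A_dx_d$. Convolutions commute, so by Lemma 2.1 both $y_k-\bar y_k$ and $\hat y_k-g*\bar y_k$ have $L^p$ norm $O((p\Lambda)^{1/2})$. Hence $\eta(\hat y_k-g*y_k)$ is small, by (4.7). The number of calls from sources $d\sim k$ that arrive between two ticks is Poisson with mean at most 1, and is also small. If $t'$ is the last tick before $t$, it follows that

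$$Y_k(t)\le(C_k-B)^++\big[(1-\eta)\omega_k+\eta\,g*\omega_k\big](t')+\text{a small term}.$$

By (2.5) and Jensen's inequality, the probabilities that the bracket exceeds 1 sum over $k$ to at most $K/\Lambda$. For $\kappa_2$ large enough we therefore have

$$\sum_{k:C_k>B}P\{Y_k(t)\ge C_k\}=O(K/\Lambda).$$

Routes through the other links are never drawn, because $x$ is admissible and $q\le2z$. A call from $d$ is worth at most $1/\mu_d$ in expectation. By (1.1), revenue is thus lost through lack of room at rate $O(K)$.

Finally, Lemma 4.2 and (4.6) give $|E[\bar U_k\mid\text{input}]|\le b\Lambda^{-5}$. Since $G_d$ is determined by the input, the correction in (4.3) changes the expected revenue rate by $O(K)$. Also $\sum_d\rho_dE[w\cdot z_d(t)]\to W(x)$ as $t\to\infty$. The return is therefore at least $W(x)-O(K)$, and (2.5) completes the proof. ∎

*Remarks.* The theorem concerns information rather than computation. We have not tried to minimize the range, and the prices (2.2) are expensive to evaluate. In a network of small diameter the bound on the range is no restriction. There the theorem still shows that the best dynamic scheme is within $O(\Lambda^{1/4}\log\Lambda)$ per link of the linear programme that defines $W^+$.

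## 5. Networks that need central control

This section is independent of Sections 2 and 4, and reuses some of their letters. For binary vectors, $|\cdot|$ counts the ones and arithmetic is modulo 2.

We need binary matrices $H$ with $M$ columns, called variables, and $5M/6$ rows, called equations. Each column is to contain five ones and each row six. We require that

$$H\text{ has full row rank},\qquad|Hz|\ge2|z|\ \text{ whenever }|z|\le\alpha M.\tag{5.1}$$

Such matrices exist for an absolute constant $\alpha\in(0,1)$ and arbitrarily large $M$. Indeed, in the random $(5,6)$-regular ensemble the following hold with probability tending to 1: the rank is full ([17], Lemma 3.27), and every set of $m\le\alpha M$ variables meets at least $3.5m$ equations ([17], Theorem 8.7). At least $2m$ of these equations are then met exactly once. The probability of having no repeated incidence is bounded away from zero.

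Parameters are chosen in the following order. First come absolute constants $h\ge12$ and $\delta\le1$, fixed in the proof of Theorem 5.5. Then $C$ is any large integer, and we put

$$N=2\lfloor\tfrac12\delta C^{1/2}\rfloor,\qquad\bar C=C+\lceil hC^{1/2}\rceil.$$

Next come two rates $\mu_{\rm slow}<1<\mu_{\rm fast}$, depending on $C$. Then $R$ is arbitrary, $M$ is large, and finally a time horizon $T$ is large. We measure time so that the three holding rates are $\mu_{\rm slow}$, 1 and $\mu_{\rm fast}$. The clock then ticks $R\mu_{\rm fast}$ times per unit time. Write $\langle\cdot\rangle$ for an expectation averaged over $[0,T]$. Constants implied by $O(\cdot)$ are absolute.

The *main* sources are as follows.

- Each variable $v$ has a *background* source with load $C$, holding rate 1 and one route of worth 1.
- Each equation $j$ has two background sources, each with load $C$, holding rate $\mu_{\rm slow}$ and one route of worth 1.
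- Each variable $v$ has two *switchable* sources $(v,+)$ and $(v,-)$. Each has load $N$, holding rate 1 and two routes of worth $1/4$, labelled 0 and 1.

Let $\zeta_v$, $\zeta_{j0}$, $\zeta_{j1}$ and $\hat n_v^\pm$ count the calls in progress from these sources, connected or not. They are independent infinite-server queues. Let $n_{va}^\pm$ count the calls of $(v,\pm)$ connected on route $a$. Put $n_v^\pm=n_{v0}^\pm+n_{v1}^\pm$ and $D_{va}=n_{va}^+-n_{va}^-$.

The links are designed to impose the following costs, for every variable, sign, label and equation:

$$\tfrac12\max\{0,\ \zeta_v+n_v^\pm-\bar C\},\qquad\tfrac14\max\{n_{va}^+,\ n_{va}^-\},\tag{5.2}$$

$$N^{-1/2}\max\Big\{\zeta_{j0},\ \zeta_{j1},\ \max_{\mathbf a}\Big(\zeta_{j,\pi(\mathbf a)}+\sum_{v\in j}n^+_{va_v}-\tfrac{11}2N\Big)\Big\}.\tag{5.3}$$

Here $\mathbf a=(a_v)$ runs over the 64 labellings of the variables of $j$, and $\pi(\mathbf a)$ is its parity.

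Each cost has the form $w\max_k(Y_k-\beta_k)$, where $Y_k$ is a sum of route occupancies, $0\le\beta_k\le2C$, and some $\beta_k$ is zero. For each entry $k$ create a link of capacity $2C+\beta_k$, used by exactly those main routes counted in $Y_k$. For each cost create a *filler* source, with load $4C$, holding rate $\mu_{\rm fast}$, and one route of worth $w$ through all the links of that cost.

This completes the network. It has $K=63M$ links, and a switchable route has at most $2+5\cdot32=162$ of them. The network belongs to $\mathcal N(6C,324,3)$, and each source has a bounded number of neighbours.

A filler can have at most $2C-\max_k(Y_k-\beta_k)$ calls connected. The revenue rate of any scheme is therefore at most a constant, plus the revenue rate of the main calls, minus the costs. This expression is non-decreasing in each background occupancy, so the bound remains valid when rejected background calls are counted too. It then equals $\Psi_0+\Psi$, where $\Psi_0$ depends only on the $\zeta$'s and

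$$\Psi=\sum_v\Big[\varphi(n_v^+,\zeta_v)+\varphi(n_v^-,\zeta_v)-\tfrac18\big(|D_{v0}|+|D_{v1}|\big)\Big]-\sum_j\chi_j .\tag{5.4}$$

Here

$$\varphi(n,\zeta)=\tfrac18n-\tfrac12\big[(\zeta+n-\bar C)^+-(\zeta-\bar C)^+\big],$$

and $\chi_j\ge0$ is the excess of (5.3) over $N^{-1/2}\max\{\zeta_{j0},\zeta_{j1}\}$.

A *plan* is a non-anticipating rule, possibly centralized, for rejecting or labelling the switchable calls without regard to capacity. Every plan has its own process $\Psi$.

**Lemma 5.1.** *If $\mu_{\rm fast}$ is large enough, every plan satisfies $\langle\Psi_0+\Psi\rangle\le W^*+O(M)$.*

*Proof.* Let a central controller try to connect all background calls and all planned calls. For each cost it computes $m=(2C-1-\max_k(Y_k-\beta_k))^+$ from the planned counts. It admits a filler call when fewer than $m$ are connected.

Let $\mu_{\rm fast}\to\infty$ with $C$ fixed. With probability tending to 1, uniformly in $M$ and in the plan, no main source involved in a given cost has an arrival or completion during $(t-\mu_{\rm fast}^{-1/2},t)$. During that interval the filler then approaches the equilibrium of an Erlang system with $m\le2C$ circuits and load $4C$. In this equilibrium the probabilities of $0,1,2,\dots$ idle circuits decrease at least by half at each step, so the mean number idle is at most 1. Each filler therefore loses at most 3 in expectation against the bound used in (5.4).

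When the filler has at most $m$ calls, an arriving main call finds room on the links of that cost unless some $Y_k\ge2C$. This event has probability exponentially small in $C$. Each main source therefore loses $O(1)$. The controller earns $\langle\Psi_0+\Psi\rangle-O(M)$ per unit time, and for large $T$ this is at most $W^*+1$. ∎

Let $b_j(t)=I[\zeta_{j0}(t)>\zeta_{j1}(t)]$. By *central labelling* we mean the following rule. At each multiple of a time $T_1$, solve $Hx=b$, as is possible by (5.1). Until the next such time, give the label $x_v$ to every accepted call of $(v,\pm)$.

**Lemma 5.2.** *For suitable $T_1$ and $\mu_{\rm slow}$, every plan with central labelling satisfies*

$$\langle\Psi\rangle\ge\sum_v\big\langle\varphi(n_v^+,\zeta_v)+\varphi(n_v^-,\zeta_v)-\tfrac18|n_v^+-n_v^-|\big\rangle-5\delta MN^{1/2}-O(M).$$

*Proof.* Call a variable stale if one of its switchable calls from before the last solution is still in progress. Call an equation stale if one of its variables is stale, or if its background counts have changed since that solution. By taking $T_1$ large and then $\mu_{\rm slow}$ small, we can make the averaged probabilities of these events as small as we please. Now

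$$|D_{v0}|+|D_{v1}|\le\hat n_v^++\hat n_v^-,\qquad\chi_j\le N^{-1/2}\sum_{v\in j}\hat n_v^+.$$

By the Cauchy–Schwarz inequality, the stale terms can therefore be made to contribute $O(M)$.

For the other variables, $|D_{v0}|+|D_{v1}|=|n_v^+-n_v^-|$. Consider an equation $j$ that is not stale, and suppose that $\hat n_v^+\le1.05N$ for all $v\in j$. The contrary event is exponentially unlikely in $N$ and contributes $O(1)$. A labelling of parity $1-b_j$ differs somewhere from $x$, so its sum in (5.3) is at most $5.25N$. A labelling of parity $b_j$ has sum at most $6.3N$, and is added to the smaller of $\zeta_{j0}$ and $\zeta_{j1}$.

Hence $\chi_j=0$ unless $|\zeta_{j0}-\zeta_{j1}|<N$. That event is independent of the $\hat n_v^+$. Its averaged probability is at most $\delta$, since the largest atom of a Poisson distribution of mean $C$ is asymptotic to $(2\pi C)^{-1/2}$. Thus $\langle\chi_j\rangle\le6\delta N^{1/2}+O(1)$, and there are $5M/6$ equations. ∎

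Now fix a scheme of range $R$. Call $v$ *congested* when $\zeta_v\ge C+4hC^{1/2}$. The *trimmed plan* accepts and labels the switchable calls that the scheme connects, except that it rejects those which arrive while their variable is congested. From here on $n$, $D$, $\chi$ and $\Psi$ refer to the trimmed plan.

**Lemma 5.3.** *The expected revenue per unit time of the scheme over $[0,T]$ is at most $\langle\Psi_0+\Psi\rangle+1$.*

*Proof.* All the costs are non-decreasing in the switchable counts. Restoring a trimmed call therefore adds at most $\frac14-\frac12I[\zeta_v\ge\bar C]$ to (5.4) while that call is in progress.

The queue $\zeta_v$ is monotone in its initial state. Started from $\lceil C+4hC^{1/2}\rceil$, at each time $u\le1$ it has mean at least $C+4e^{-1}hC^{1/2}$ and variance at most $2C$. Since $h\ge12$, Chebyshev's inequality shows that it is then at least $\bar C$ with probability at least $0.9$. The expected contribution of the call over its holding period is at most $\frac14-0.45(1-e^{-1})<0$. The effect of the calls in progress at $T$ vanishes as $T\to\infty$. ∎

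Let $x_v(t)$ be the label $a$ for which $n^+_{va}(t)$ is the larger, with ties given to 0. It is determined by the records of $(v,+)$ and of the background source of $v$.

**Lemma 5.4.** *There is an absolute constant $\epsilon>0$, and a time $T_0$ independent of $M$, such that for large $M$*

$$E|Hx(t)+b(t)|\ge\epsilon M\qquad\text{for all }t\ge T_0 .$$

*Proof.* Let $\operatorname{ent}$ be the binary entropy function, in natural logarithms. The ratio of $\operatorname{ent}(5\sigma/12)$ to $\frac56\operatorname{ent}(\sigma)$ tends to $\frac12$ as $\sigma\to0$. We can therefore fix $\sigma<\alpha/4$ and then $\epsilon<\sigma/5$ so that

$$\operatorname{ent}(\tfrac5{12}\sigma+3\epsilon)+\tfrac56\operatorname{ent}(6\epsilon)<\tfrac56\operatorname{ent}(\sigma).\tag{5.5}$$

Let $\mathcal G$ be the entire history up to time $t-T_0$. Given $\mathcal G$, the later arrivals, completions and random numbers of different sources are independent. Select each equation independently with probability $s$, resample these data for its two background sources, and run the scheme again. This produces at time $t$ a pair $(x^s,b^s)$ with the same conditional law as $(x,b)$. Put $z^s=x+x^s$ and $u^s=b+b^s$.

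Unconditionally, the components of $u^s$ are independent, and each equals 1 with probability $s\pi_0$ for some $\pi_0$. Choose $T_0$ so large that the slow calls of an equation in progress at $t-T_0$ have almost certainly ended by $t$. By symmetry $\pi_0\ge1/3$. Put $s_0=\sigma/\pi_0\le3\sigma$.

After time $t-T_0$, influence reaches a source only along a chain of actions at increasing times, each within distance $R$ of the one before. The number of ticks in the interval, the number of sources within distance $R$ of a source, and the arrival rates are all bounded independently of $M$. The expected number of chains that end at a given source and contain $\ell$ arrivals is thus at most $\lambda^{\ell+1}/\ell!$, with $\lambda$ independent of $M$.

Outside an event of arbitrarily small conditional probability, $x_v$ and $x_v^s$ therefore agree with functions of the data of sources within a bounded distance of those of $v$. It follows that the conditional variances of $|Hx+b|/M$ and $|z^s|/M$ tend to zero as $M\to\infty$. The convergence is uniform in $\mathcal G$, $s$, $t$ and the scheme.

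Let $\mathcal A$ be the event that $E[\,|Hx+b|\mid\mathcal G]<2\epsilon M$. On $\mathcal A$, for each $s\le s_0$, with conditional probability tending to 1 we have

$$|Hz^s+u^s|\le5\epsilon M,\qquad|u^s|\le3\sigma M.\tag{5.6}$$

These give $|Hz^s|<\alpha M$. By (5.1), $|z^s|$ is then either at most $\alpha M/2$ or greater than $\alpha M$. Since $|z^s|/M$ is concentrated, its conditional mean cannot equal $3\alpha/4$. That mean is a polynomial in $s$ which vanishes at $s=0$, so it is less than $3\alpha/4$ at $s_0$.

Write $z$ and $u$ for the vectors at $s_0$. On $\mathcal A$, with conditional probability tending to 1, we have $|z|\le\alpha M$. Then $2|z|\le|u|+5\epsilon M$, by (5.1) and (5.6). Unconditionally, $|u|=(\frac56\sigma+o(1))M$ with probability tending to 1. Thus, with probability at least $P(\mathcal A)-o(1)$, the vector $u$ has this weight and can be written as

$$u=Hz+e,\qquad|z|\le(\tfrac5{12}\sigma+3\epsilon)M,\qquad|e|\le5\epsilon M .$$

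Each vector of this weight has probability $\exp(-\frac56M\operatorname{ent}(\sigma)+o(M))$. The logarithm of the number of pairs $(z,e)$ is at most $M$ times the left-hand side of (5.5). Hence $P(\mathcal A)\to0$, which proves the lemma. ∎

**Theorem 5.5.** *There is an absolute constant $\kappa'>0$ with the following property. For every sufficiently large integer $C$ and every $R$, some network in $\mathcal N(6C,324,3)$, with all capacities between $2C$ and $4C$, has $W^*-W_R\ge\kappa'KC^{1/4}$.*

*Proof.* By Lemmas 5.1 and 5.3 it is enough to find, for every large $T$, a plan that improves on the trimmed value $\langle\Psi\rangle$ by a fixed positive multiple of $MN^{1/2}$. We may suppose that no plan improves on it by $MN^{1/2}$. We compare it with three plans, each using central labelling.

*(i) The two signs are nearly balanced.* For each $v$ take as leader the sign with the larger value of $\langle\varphi(n_v^\pm,\zeta_v)\rangle$. Accept the leader's calls as the trimmed plan does. Accept a call of the other sign exactly when that sign has fewer accepted calls in progress than the leader.

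Let $\Delta$ be the leader's count minus the other count. Arrivals give $\Delta$ no drift away from zero, departures give it drift $-\Delta$, and its mean jump rate is at most $4N$. Hence $\frac d{dt}E\Delta^2\le-2E\Delta^2+4N$, and $E|\Delta|\le(2N)^{1/2}$. The function $\varphi$ has Lipschitz constant $3/8$ in $n$. Lemma 5.2 and our supposition now give

$$\Big\langle\sum_v\big(|D_{v0}|+|D_{v1}|\big)\Big\rangle\le56MN^{1/2}.\tag{5.7}$$

*(ii) Nearly all calls are accepted.* Consider the plan that accepts every switchable call. For it, $E|\hat n_v^+-\hat n_v^-|\le(2N)^{1/2}$. Also, by Poisson size-biasing and Chebyshev's inequality,

$$E\big[\hat n_v^\pm I[\zeta_v+\hat n_v^\pm>\bar C]\big]\le N\,P\{\zeta_v+\hat n_v^\pm\ge\bar C\}\le2N/h^2 .$$

The trimmed plan has $\Psi\le\frac18\sum_v(n_v^++n_v^-)$. Lemma 5.2 and our supposition therefore give

$$\Big\langle\sum_v(\hat n_v^+-n_v^+)\Big\rangle\le17MN/h^2 .$$

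Call $v$ *exceptional* if $n_v^+<0.97N$ or $\zeta_v<C-hC^{1/2}$. Since $\hat n_v^+\ge0.99N$ with averaged probability close to 1, the average number of exceptional variables is at most $900M/h^2$. Fix $h$ so that this is at most $\epsilon M/20$.

*(iii) Relabelling gains.* Consider the plan that accepts the same calls as the trimmed plan. By Lemma 5.2 it improves on $\langle\Psi\rangle$ by at least $G-5\delta MN^{1/2}-O(M)$, where

$$G=\Big\langle\sum_j\chi_j+\tfrac18\sum_v\big(|D_{v0}|+|D_{v1}|-|D_{v0}+D_{v1}|\big)\Big\rangle .\tag{5.8}$$

Every term here is non-negative. We shall show that $G\ge\kappa_3MN^{1/2}$, with $\kappa_3\in(0,1)$ independent of $\delta$. The choice $\delta=\kappa_3/10$ then proves the theorem.

Call $v$ *mixed* if it is not exceptional and $\min_an_{va}^+\ge0.02N$. Suppose $x$ violates equation $j$, and no variable of $j$ is exceptional or mixed. Then $n^+_{vx_v}\ge0.95N$ for each $v\in j$, and the entry $\mathbf a=x$ in (5.3) shows that $\chi_j\ge N^{1/2}/5$. Each variable lies in five equations, so

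$$|Hx+b|\le5\,\#\{\text{exceptional}\}+5\,\#\{\text{mixed}\}+5N^{-1/2}\sum_j\chi_j .$$

By Lemma 5.4, either $\langle\sum_j\chi_j\rangle\ge\epsilon MN^{1/2}/20$, and we are done, or the average number of mixed variables is at least $\epsilon M/20$. Assume the latter.

Suppose $v$ is mixed at time $t$. Then with conditional probability at least some $\gamma>0$, depending only on $h$,

$$v\text{ is congested throughout }[t+1,t+2]\quad\text{and}\quad\min_an_{va}^+(t+1)\ge N/200.\tag{5.9}$$

To see this, note that $\zeta_v(t)\ge C-hC^{1/2}$, that $\zeta_v$ is monotone in its initial state, and that $C^{-1/2}(\zeta_v-C)$ converges weakly to an Ornstein–Uhlenbeck process [9]. Independently of $\zeta_v$, each switchable call survives a unit of time with probability $e^{-1}>1/4$.

Put $\lambda_0=2240/(\gamma\epsilon)$. By (5.7) and Markov's inequality, on average at most $\gamma\epsilon M/40$ variables have $|D_{v0}|+|D_{v1}|>\lambda_0N^{1/2}$. For large $T$, therefore, on average at least $\gamma\epsilon M/50$ variables satisfy (5.9) and have $|D_{v0}|+|D_{v1}|\le\lambda_0N^{1/2}$ at time $t+1$.

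For such a variable, condition on the history up to $t+1$ and on the whole path of $\zeta_v$. The trimmed plan accepts none of its calls during $[t+1,t+2]$, so its four counts are thinned independently, with survival probability $e^{-1}$. At time $t+2$, then, $D_{v0}$ and $D_{v1}$ are independent. Each is a sum of independent bounded terms, with mean at most $\lambda_0N^{1/2}$ in modulus and variance at least $N/1000$. By the Berry–Esseen theorem,

$$P\{D_{v0}\ge N^{1/2},\ D_{v1}\le-N^{1/2}\}\ge\gamma'>0,$$

where $\gamma'$ depends only on $\lambda_0$. On this event $v$ contributes at least $N^{1/2}/4$ to (5.8). Hence $G\ge\gamma\gamma'\epsilon MN^{1/2}/250$ for large $T$, and none of these constants depends on $\delta$. ∎

*Remarks.* Theorems 4.4 and 5.5 establish (1.2)–(1.4), and leave a gap of a factor $\log\Lambda$. The construction uses three time scales, and we do not know whether central control is worth less when all mean holding periods are equal. Nor do we know whether Theorem 4.4 holds for general holding-period distributions.
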